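# Universality, PPAD-Completeness and Almost Sure Non-Convergence of Clipped Softmax Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private classifiers are commonly trained by running differentially private stochastic gradient descent (DP-SGD) on a softmax layer. With two classes, per-example clipping is known to replace the loss by another convex loss. With $K\ge3$ classes the clipped gradients are not a gradient field, and it has been unclear whether the algorithm converges or optimizes anything. We settle this question for every $K\ge3$ and every threshold at which clipping can occur. Clipped softmax regression can approximate any dynamical system on a ball that points inward at the boundary. Finding a point where its mean update nearly vanishes is PPAD-complete. There is a six-dimensional dataset on which, from every initialization, DP-SGD almost surely ends up bounded away from all equilibria and changes its predictions infinitely often. In each case the unclipped objective is smooth and strongly convex. On the positive side, the averaged iterate always minimizes a convex surrogate up to a factor $\sqrt{2-2/K}$, and a small change to the clipping rule restores convergence at no cost in privacy.

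## I. Introduction

Classifiers trained on sensitive records can reveal those records, and differential privacy [8] is the usual way to limit this risk. The standard training method is DP-SGD [1], which clips the gradient of each example and adds Gaussian noise. Many accurate private classifiers apply it only to a linear softmax layer on top of fixed features [6], [20]. This problem is convex, so it is natural to expect the training to be well behaved.

It is known that clipping introduces bias. Chen, Wu and Hong [5] give examples in which the iterates stall at the wrong point, and they control the bias when the gradient noise is nearly symmetric. Koloskova, Hendrikx and Stich [13] determine its worst-case size, and Islamov et al. [11] remove it by error feedback. Mukherjee and Liu [16] study almost sure convergence under the assumption that normalized stochastic gradients correlate positively with the true gradient. The closest work is by Song, Steinke, Thakkar and Thakurta [19]. They prove that for convex generalized linear models, including binary logistic regression, the clipped gradient is the gradient of a Huberized convex loss. They also show that for softmax regression with at least three classes it is not a gradient field.

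This leaves the multiclass case open. A field that is not a gradient can still have a Lyapunov function, and it can have a globally attracting zero that is easy to compute. We show that all of these properties can fail.

The reason is that a badly misclassified example responds to the gap between two *wrong* logits, and through the clipping factor this gap controls how hard the *correct* logit is pushed. The resulting coupling is one-way, and we use it to build recurrent networks out of data. This gives universality (Theorem 2), PPAD-completeness (Theorem 3) and almost sure non-convergence (Theorem 4). Together with a positive result (Theorem 1), it determines exactly which class counts and thresholds guarantee convergence (Corollary 1). Universality is known for recurrent networks [10] and for learning in games [2]. Here it arises in the training of a single convex model.

## II. Preliminaries and Assumptions

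Norms are Euclidean or Frobenius unless marked otherwise. The standard bases of $\mathbb R^K$ and $\mathbb R^d$ are $(e_k)$ and $(\delta_j)$. A vector is *centered* if its entries sum to zero. Let $\mathcal W$ be the space of $K\times d$ matrices $W$ whose columns $w_1,\dots,w_d$ are centered.

**Definition 1 (Softmax regression).** A dataset consists of pairs $(x_i,y_i)\in\mathbb R^d\times\{1,\dots,K\}$, $i\le n$, with $0<\|x_i\|\le1$. Put $p(z)_k=e^{z_k}/\sum_je^{z_j}$. The loss $\ell_i(W)=-\ln p(Wx_i)_{y_i}$ has gradient
$$\nabla\ell_i(W)=(p(Wx_i)-e_{y_i})x_i^\top .$$
The objective is $\frac1n\sum_i\ell_i(W)+\frac\lambda2\|W\|^2$, with $\lambda>0$ unless stated otherwise.

**Definition 2 (DP-SGD [1]).** Let $\operatorname{clip}_C(v)=\min\{1,C/\|v\|\}\,v$. Given $C>0$, $\sigma\ge0$ and $W_1\in\mathcal W$, the iteration is
$$W_{t+1}=W_t-\alpha_t\Big(\frac1n\sum_{i=1}^n\gamma_{t,i}\operatorname{clip}_C(\nabla\ell_i(W_t))+\lambda W_t+\sigma C\zeta_t\Big).\tag{1}$$
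Here $\gamma_t$ selects the minibatch and $\zeta_t$ is a standard Gaussian on $\mathcal W$.

**Remark 1.** If DP-SGD is run on all of $\mathbb R^{K\times d}$, its centered part follows (1). The remaining part affects neither predictions nor loss gradients.

**Definition 3 (Mean field).** The mean field is
$$F(W)=\frac1n\sum_{i=1}^n\operatorname{clip}_C(\nabla\ell_i(W))+\lambda W .$$
Its zeros are called *equilibria*.

**Problem statement:** We ask whether (1) converges, whether the flow $\dot W=-F(W)$ decreases some objective, and whether an equilibrium can be found efficiently by any method. Equilibria are not required to minimize the original objective, so bias is not at issue.

The following assumptions hold throughout.

**Assumption 1 (Sampling).** All $\gamma_t$ and $\zeta_t$ are independent. The entries $\gamma_{t,i}$ are nonnegative and uniformly bounded, with mean one.

**Assumption 2 (Step sizes).** The steps $\alpha_t>0$ are deterministic, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

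Assumption 1 covers full batches, uniform minibatches and Poisson sampling. The map $(C,v)\mapsto\operatorname{clip}_C(v)$ is 1-Lipschitz in each argument. Hence $F$ and all its minibatch versions have a common Lipschitz constant $L$.

## III. Background and Lemmas on Stochastic Approximation

We write $\mathbb E_t$ for expectation given the history up to $W_t$. Equation (1) reads
$$W_{t+1}=W_t-\alpha_t(F(W_t)+Z_t),\qquad \mathbb E_tZ_t=0.$$
We use two classical results.

**Proposition 1 (Robbins and Siegmund [18]).** Let $Y_t\ge0$ be adapted, with $\mathbb E_tY_{t+1}\le(1+c_t)Y_t+c_t$ for a summable sequence of constants $c_t\ge0$. Then $Y_t$ converges almost surely to a finite limit.

**Proposition 2 (Benaïm [3], Proposition 4.1 and Theorem 5.7).** Suppose that $F$ is Lipschitz, $(W_t)$ is bounded and $\sum_t\alpha_tZ_t$ converges. Then the set $\Gamma$ of limit points of $(W_t)$ is compact. Each point of $\Gamma$ lies on a solution of $\dot W=-F(W)$ that stays in $\Gamma$ for all real times.

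As in [16], clipping bounds the second moment of the noise, which allows Proposition 1 to be applied.

**Lemma 1.** Let $\lambda\ge0$, and suppose that $\langle W,F(W)\rangle\ge0$ whenever $\|W\|\ge R_0$. For $\lambda>0$ this holds with $R_0=C/\lambda$. Then the hypotheses of Proposition 2 hold almost surely. Moreover, for every quadratic polynomial $\Phi$, the series
$$\sum_t\big[\Phi(W_{t+1})-\Phi(W_t)+\alpha_t\langle\nabla\Phi(W_t),F(W_t)\rangle\big]\tag{2}$$
converges almost surely.

*Proof.* Since $\mathbb E_t\|Z_t\|^2$ is bounded by a constant, $\sum\alpha_tZ_t$ and $\sum\alpha_t^2\|Z_t\|^2$ converge almost surely. The energy $Y(W)=(\|W\|-R_0)_+^2$ has a 2-Lipschitz gradient, and $\langle\nabla Y,F\rangle\ge0$. Therefore
$$\mathbb E_tY(W_{t+1})\le(1+c\alpha_t^2)Y(W_t)+c\alpha_t^2$$
for some constant $c$, and Proposition 1 gives boundedness. Finally, (2) is the sum of a martingale with almost surely summable conditional variances and a series with terms $O(\alpha_t^2\|F(W_t)+Z_t\|^2)$. ∎

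We will estimate solutions by the following barrier principle.

**Lemma 2.** Let $\phi$ be continuous on an interval $I$, with $\dot\phi\le-c<0$ wherever $\phi>b$. Suppose that either $I=\mathbb R$ and $\phi$ is bounded, or $I=[0,\infty)$ and $\phi(0)\le b$. Then $\phi\le b$ on $I$.

*Proof.* If $\phi(t)>b$, then $\phi(s)\ge\phi(t)+c(t-s)$ for all earlier $s\in I$. This contradicts either hypothesis. ∎

The next lemma shows that the privacy noise expels the iterates from unstable regions. It is related to the trap-avoidance theorems of [4], and its proof couples two runs as in [12].

**Lemma 3.** Let $\sigma>0$, let $\Omega\subset\mathcal W$ be bounded and open, and let $\mathcal Q$ be a quadratic form that is positive somewhere. Suppose that for some $c_0>0$,
$$\langle\nabla\mathcal Q(W-W'),F(W')-F(W)\rangle\ge c_0\|W-W'\|^2\qquad(W,W'\in\Omega).\tag{3}$$
Then almost surely $W_t\notin\Omega$ for infinitely many $t$.

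*Proof.* Rescale so that $\mathcal Q\le\|\cdot\|^2$, and fix a unit vector $E$ with $\mathcal Q(E)>0$. Suppose the conclusion fails. By Lévy's zero–one law and the Markov property, there are arbitrarily large $T$, each with a value of $W_T$ from which the run stays in $\Omega$ at all later times with probability at least $0.9$.

Start a second run $W'$ from the same value. Give it the same randomness, except that $\zeta_T$ is replaced by $\zeta_T+E/10$. The laws of the two runs differ by less than $0.05$ in total variation, so both stay in $\Omega$ with probability at least $0.75$.

Put $\Delta_t=W_t-W_t'$ and $\varrho_t=\mathcal Q(\Delta_t)/\|\Delta_t\|^2$. Then $\varrho_{T+1}=\mathcal Q(E)$, and $\|\Delta_{t+1}-\Delta_t\|\le L\alpha_t\|\Delta_t\|$ for $t>T$. Fix $0<\vartheta<\min\{\mathcal Q(E),c_0/(2L)\}$. Let $T^*$ be the first time after $T$ at which a run is outside $\Omega$ or $\varrho_t<\vartheta/2$. For large $T$ and $T<t<T^*$, Taylor's formula and (3) give
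$$\varrho_{t+1}-\varrho_t\ge\alpha_t(c_0-2L\varrho_t)+\alpha_tM_t-c\alpha_t^2,\tag{4}$$
$$\ln\mathcal Q(\Delta_{t+1})-\ln\mathcal Q(\Delta_t)\ge c_0\alpha_t+\alpha_tM_t'-c\alpha_t^2.\tag{5}$$
Here $c$ does not depend on $T$, and $M_t,M_t'$ are martingale differences bounded by $c$, set to zero from $T^*$ on.

Take $T$ so large that each step changes $\varrho_t$ by at most $\vartheta/8$ and $c\sum_{t>T}\alpha_t^2\le\vartheta/8$. By Doob's inequality we may also assume that, with probability at least $0.9$, all partial sums of $\sum_{t>T}\alpha_tM_t$ lie in $[-\vartheta/16,\vartheta/16]$. The drift in (4) is nonnegative when $\varrho_t\le\vartheta$. On this event, summing (4) from just after the most recent time above $\vartheta$ shows that $\varrho_t\ge5\vartheta/8$ up to and including time $T^*$.

Hence $T^*=\infty$ with probability at least $0.65$. On that event (5) gives $\mathcal Q(\Delta_t)\to\infty$ almost surely, which is impossible because $\Omega$ is bounded. ∎

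## IV. Mean-Field Analysis of Clipped Softmax Regression

We first show what convexity still guarantees. We then give the construction behind all the negative results.

### A. Approximate Minimization

Define
$$\psi_i(W)=\ln\sum_{k\ne y_i}e^{(Wx_i)_k-(Wx_i)_{y_i}},\qquad
\tilde\ell_i(W)=\int_{-\infty}^{\psi_i(W)}\min\Big\{\frac1{1+e^{-s}},\frac C{\sqrt2\|x_i\|}\Big\}\,ds .$$
Each $\tilde\ell_i$ is nonnegative. It is also convex, being a nondecreasing convex function of the convex function $\psi_i$. For $K=2$ it is the Huberized loss of [19]. Let $W^*$ minimize $\tilde f=\frac1n\sum_i\tilde\ell_i+\frac\lambda2\|\cdot\|^2$.

**Theorem 1 (Approximate minimization).** Put $\kappa=\sqrt{2-2/K}$ if $C<\sqrt2$, and $\kappa=1$ otherwise. Let $\bar W_t=\sum_{s\le t}\alpha_sW_s/\sum_{s\le t}\alpha_s$. Almost surely,
$$\limsup_t\tilde f(\bar W_t)\le\kappa\tilde f(W^*),\qquad
\limsup_t\|W_t-W^*\|^2\le\frac{\kappa-1}\lambda\tilde f(W^*).$$

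*Proof.* We have $\ell_i=\ln(1+e^{\psi_i})$ and $\nabla\psi_i=(q-e_{y_i})x_i^\top$, where $q$ is a probability vector on the $K-1$ wrong classes. Thus $\|\nabla\psi_i\|^2/\|x_i\|^2\in[\frac K{K-1},2]$, and
$$\operatorname{clip}_C(\nabla\ell_i)=\min\Big\{\frac1{1+e^{-\psi_i}},\frac C{\|\nabla\psi_i\|}\Big\}\nabla\psi_i=\kappa_i(W)\nabla\tilde\ell_i$$
with $1\le\kappa_i(W)\le\kappa$. Convexity and nonnegativity of the $\tilde\ell_i$, followed by strong convexity of $\tilde f$, give
$$\begin{aligned}\langle F(W),W-W^*\rangle&\ge\tilde f(W)-\kappa\tilde f(W^*)+\tfrac\lambda2\|W-W^*\|^2\\&\ge\lambda\|W-W^*\|^2-(\kappa-1)\tilde f(W^*).\end{aligned}$$
By (2) with $\Phi=\frac12\|\cdot-W^*\|^2$, the sums $\sum_{s\le t}\alpha_s\langle F(W_s),W_s-W^*\rangle$ are bounded. The first inequality and Jensen's inequality then prove the first claim. The second claim follows from the second inequality and Lemma 2, applied to $\|W-W^*\|^2$ along the solutions in $\Gamma$. ∎

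**Remark 2 (A convergent clipping rule).** Replace the clipping factor of example $i$ by
$$\min\Big\{1,\frac C{\sqrt2\,(1-p(Wx_i)_{y_i})\|x_i\|}\Big\}.$$
The factor depends on $W$ only through the loss value, as in the value clipping of [9]. The resulting vector is exactly $\nabla\tilde\ell_i$, which is Lipschitz and has norm at most $C$. The sensitivity-based privacy analysis of [1] is therefore unchanged. The proof above applies with $\kappa=1$, so $W_t\to W^*$ almost surely for every $K$.

### B. Simulation of Recurrent Networks

From now on, except in Corollary 1, fix $K\ge3$ and $0<C<\sqrt2$. Fix also a rational $\rho\in(C/\sqrt2,1)$ with $C^2/\rho^2\ne3/2$. For $y\in\{1,2\}$ write $\bar y=3-y$ and
$$a_y=e_y-\tfrac12(e_{\bar y}+e_3),\qquad b_y=e_{\bar y}-e_3 .$$
These vectors satisfy
$$\|a_y\|^2=\tfrac32,\qquad\|b_y\|^2=2,\qquad\langle b_y,a_y\rangle=0,\qquad\langle b_y,a_{\bar y}\rangle=\tfrac32 .$$

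Consider an example with label $y$, feature norm $\rho$ and logits $z$. In the limit where classes $\bar y$ and $3$ carry all the probability, its residual $p(z)-e_y$ equals $-a_y+\frac12\tanh(s/2)b_y$, where $s=\langle b_y,z\rangle$. Clipping this vector at $C/\rho$ gives $-g(s)a_y+h(s)b_y$, where
$$g(s)=\min\Big\{1,\frac{C/\rho}{\sqrt{\frac32+\frac12\tanh^2(s/2)}}\Big\},\qquad h(s)=\tfrac12g(s)\tanh(s/2).$$
Both functions are Lipschitz, and $h$ is odd and increasing. The function $g$ is even, and $g-g(\infty)$ is positive and decays exponentially, with $g(\infty)=C/(\sqrt2\rho)>0$. Without clipping, $g$ would be constant.

Call $\beta$ *regular* if the two arguments of the minimum differ at $s=\beta$. At most two numbers are not regular, and $0$ is regular. A *$g$-sum* is a finite sum of terms $c\,g(\langle\omega,\cdot\rangle+\beta)$ in which $c\ne0$, $\omega$ and $\beta/\ln2$ are rational and $\beta$ is regular.

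**Lemma 4.**

(a) The $g$-sums are uniformly dense in the continuous functions on any compact subset of $\mathbb R^k$.

(b) For $\varphi_0\in C_c^\infty(\mathbb R)$ and $\eta>0$, there is a $g$-sum $\varphi$ such that $\varphi-\varphi_0$ is bounded by $\eta$ and is $\eta$-Lipschitz on all of $\mathbb R$.

*Proof.* With real parameters, (a) holds for every continuous activation that is not a polynomial [14]. A small perturbation makes the parameters rational and regular as required.

For (b), normalize $g-g(\infty)$ to a probability density $J$, and put $J_M(t)=MJ(Mt)$. For a large integer $M$, the function $\varphi_0*J_M$ and its derivative are uniformly close to $\varphi_0$ and $\varphi_0'$. Approximate the convolution by the finite Riemann sum
$$\upsilon\sum_j\varphi_0(t_j)J_M(t-t_j),\qquad t_j=t_0+j\upsilon.$$
The error of a Riemann sum is at most the mesh times the total variation of the integrand. Both $J_M$ and $J_M'$ have bounded variation. So as $\upsilon\to0$, the sum and its almost-everywhere derivative converge uniformly.

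Choose $t_0,\upsilon\in(\ln2)\mathbb Q$ so that every $Mt_j$ is regular. Write the constant term as a multiple of $g(0)$, and round the coefficients. ∎

**Definition 4 (Network).** A network has $m$ neurons, each of type 1 or 2, and dynamics $\dot V=-V+N(V)$ on $\mathbb R^m$. Each $N_i$ is a $g$-sum in the coordinates whose type differs from that of $i$. Its *size* $B$ is an upper bound on $m$, on the number of terms, on all $|c|$, $\|\omega\|$ and $|\beta|$, and on a common denominator $D$ of the coefficients $c$. We always include in each $N_i$ the two cancelling terms $(c,\omega,\beta)=(\pm1,0,0)$.

Given a network and a number $\varepsilon$ with $1/\varepsilon\in\mathbb N$, we build a weighted dataset in dimension $d=m+2$.

* **Anchors.** For $y\in\{1,2\}$, include the feature $\varepsilon^3\delta_{m+y}$ with every label. The labels $\bar y$ and $3$ get weight $2\varepsilon^{-9}$, and each other label gets weight $\varepsilon^{-9}$.
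* **Active examples.** For each neuron $i$ of type $y$, each term $(c,\omega,\beta)$ of $N_i$ and each $\tau=\pm1$, include an example with label $y$, weight $|c|/2$ and feature
$$x=\operatorname{sgn}(c)\rho\,\delta_i+\varepsilon\delta_{m+y}+\tau\Big(\frac{2\varepsilon}{3\rho}\sum_j\omega_j\delta_j-\frac{\varepsilon^3\beta}{\ln2}\delta_{m+\bar y}\Big).$$

Repeating each example $2D$ times its weight gives an ordinary dataset. Let $S$ be the total weight, and set $\lambda=\varepsilon/S$.

Let $\theta_y$ be the centered version of $(\ln2)(e_{\bar y}+e_3)$. Then $p(\theta_y)$ is the label distribution of anchor $y$, and
$$\|\theta_y\|\le1,\qquad\langle b_y,\theta_y\rangle=0,\qquad\langle b_y,\theta_{\bar y}\rangle=-\ln2.$$
Define affine coordinates $(V,u,r)$ on $\mathcal W$ by
$$w_i=\frac{\rho V_i}\varepsilon a_y+\frac{u_i}{2\rho}b_y+r_i,\qquad w_{m+y}=\varepsilon^{-3}\theta_y+r_{m+y}.\tag{6}$$
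In the first formula $i\le m$ has type $y$, and $r_i$ is orthogonal to $a_y$ and $b_y$. Note that $V$ is a linear function of $W$.

Call a $C^1$ curve in $\mathcal W$ *admissible* if $\|\dot W+F(W)/\lambda\|\le1$ and one of the following holds:

* it is defined and bounded on $\mathbb R$;
* it is defined on $[0,\infty)$ and starts with $u=0$, $r=0$ and $\|V\|_\infty\le B$.

After a change of time, the solutions in $\Gamma$ are admissible. So is every constant curve with $\|F(W)\|\le\lambda$.

**Proposition 3 (Simulation).** There is a polynomial $P$, depending only on $K$, $C$ and $\rho$, with the following property. If $1/\varepsilon\ge P(B)$, then all features have norm less than one, $n\le P(B)\varepsilon^{-9}$, and every admissible curve satisfies, at all times,
$$\|r\|\le P(B),\qquad\|u\|\le\varepsilon P(B),\qquad\|\dot V+V-N(V)\|\le\varepsilon P(B).$$

*Proof.* In this proof $O(\cdot)$ hides factors polynomial in $B$, and $1/\varepsilon$ exceeds a sufficiently large such polynomial. The bound on $n$ is immediate. Active features have norm $\rho+O(\varepsilon^2)<1$. An admissible curve satisfies
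$$\varepsilon\dot W=-\varepsilon W-\sum_{(x,y)}\text{weight}\cdot Rx^\top+O(\varepsilon),\qquad R=\operatorname{clip}_{C/\|x\|}(p(Wx)-e_y).$$

*Step 1: a first bound.* Anchors do not act on the columns $i\le m$. Hence $\varepsilon\dot w_i=-\varepsilon w_i+O(1)$, and Lemma 2 gives $\|w_i\|=O(1/\varepsilon)$.

*Step 2: the anchor columns.* Anchors are never clipped, since $\sqrt2\varepsilon^3<C$. Writing $v=r_{m+y}$, we have
$$\varepsilon\dot v=-\varepsilon v-\varepsilon^{-2}\theta_y-(K+2)\varepsilon^{-6}\big(p(\theta_y+\varepsilon^3v)-p(\theta_y)\big)+O(\varepsilon).\tag{7}$$
The map $p$ is the gradient of log-sum-exp, which is convex, and is strongly convex on bounded sets of centered vectors. So there is $c_K>0$ such that
$$\langle v,\,p(\theta_y+\varepsilon^3v)-p(\theta_y)\rangle\ge c_K\varepsilon^3\|v\|\qquad\text{for }\|v\|\ge1 .$$
The restoring term in (7) is then at least of order $\varepsilon^{-3}$, which dominates $\varepsilon^{-2}+O(\varepsilon)$. Lemma 2 gives $\|r_{m+y}\|\le1$.

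*Step 3: the active residuals.* By Steps 1 and 2, an active example with label $y$ has logits $\varepsilon^{-2}\theta_y+O(1/\varepsilon)$. Classes $\bar y$ and $3$ therefore lead all others by at least $1/(2\varepsilon^2)$, and
$$R=-g(s)a_y+h(s)b_y+O(\varepsilon^2),\qquad s=\langle b_y,Wx\rangle .$$
Substituting (6) gives
$$s=\operatorname{sgn}(c)u_i+\varepsilon\langle b_y,r_{m+y}\rangle+\tau\Lambda,\qquad
\Lambda=\langle\omega,V\rangle+\beta+O\big(\varepsilon\|u\|+\varepsilon\|r\|\big).\tag{8}$$
The remainder in $\Lambda$ is linear in $(u,r)$. The value of $\Lambda$ is exactly the same for $\tau=1$ and $\tau=-1$, and it is zero for the two cancelling terms.

The examples of other neurons have entries $O(\varepsilon)$ in coordinate $i$. Summing over the terms of $N_i$, we obtain
$$\varepsilon\dot w_i=-\varepsilon w_i+\frac\rho2\sum_{(c,\omega,\beta)}\sum_{\tau=\pm1}c\,\big(g(s)a_y-h(s)b_y\big)+O(\varepsilon).\tag{9}$$

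*Step 4: the three components of (9).* Orthogonally to $a_y$ and $b_y$ we get $\dot r_i=-r_i+O(1)$, so $\|r_i\|=O(1)$.

Along $b_y$, since $h$ is odd and Lipschitz,
$$\varepsilon\dot u_i=-\varepsilon u_i-\rho^2\sum_{(c,\omega,\beta)}|c|\big(h(\Lambda+u_i)-h(\Lambda-u_i)\big)+O(\varepsilon).$$
Every summand has the sign of $u_i$, and the two cancelling terms contribute $4h(u_i)$ to the sum. Since $h(t)\ge\frac12g(\infty)\tanh(t/2)$ for $t\ge0$, Lemma 2 gives $|u_i|=O(\varepsilon)$.

Now (8) reads $s=\tau(\langle\omega,V\rangle+\beta)+O(\varepsilon)$. As $g$ is even and Lipschitz, the component of (9) along $a_y$ is $\dot V_i=-V_i+N_i(V)+O(\varepsilon)$. ∎

### C. Universality

Fix $\chi\in C_c^\infty(\mathbb R)$ with $|\chi|\le4$ and $\chi(t)=t$ on $[-3,3]$.

**Theorem 2 (Universality).** Let $f$ be a Lipschitz vector field on the closed unit ball $\mathbb B\subset\mathbb R^k$, with $\langle\xi,f(\xi)\rangle<0$ on the boundary, and let $\eta>0$. There are a dataset in dimension $2k+2$, numbers $\lambda,\nu>0$ and a linear map $\Pi:\mathcal W\to\mathbb R^k$ with the following properties.

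(a) For each $\xi_0\in\mathbb B$ there is a solution of $\dot W=-F(W)/\nu$ such that $\xi=\Pi W$ starts at $\xi_0$, stays in $\mathbb B$, and satisfies $\|\dot\xi-f(\xi)\|\le\eta$ for all $t\ge0$.

(b) From every initialization of DP-SGD, almost surely, $\xi_t=\Pi W_t$ eventually lies in $\mathbb B$ and satisfies
$$\xi_{t+1}=\xi_t+\nu\alpha_t\big(f(\xi_t)+\eta_t\big)-\alpha_t\Pi Z_t,\qquad\|\eta_t\|\le\eta,$$
where $\sum_t\alpha_t\Pi Z_t$ converges.

*Proof.* Extend $f$ outside $\mathbb B$ by $f(\xi)=f(\xi/\|\xi\|)$. There are $c_1>0$ and $0<r_0<1$ such that $\langle\xi,f(\xi)\rangle\le-c_1\|\xi\|$ for $\|\xi\|\ge r_0$. Let $\mu>0$ be small. Implied constants below depend only on $f$ and $k$.

Take $V=(X,Y)\in\mathbb R^k\times\mathbb R^k$, with $X$ of type 1 and $Y$ of type 2. By Lemma 4, choose the network so that, up to error $\mu^2$:

* the input to $Y_j$ is $\chi(X_j)$, for all real $X_j$;
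* the input to $X$ is $\operatorname{clip}_2(Y+2\mu f(Y))$, for $Y\in[-5,5]^k$.

Apply Proposition 3 with $\varepsilon P(B)\le\mu^2$. Consider a solution of $\dot W=-F(W)/\lambda$ that is bounded on $\mathbb R$, or that starts at $X=Y=\xi_0$, $u=0$, $r=0$. Lemma 2 gives, in turn,
$$\|Y\|_\infty\le5,\qquad\|X\|\le2+O(\mu^2),\qquad\|Y\|\le2+O(\mu^2).$$
Since $f$ points inward, $\|Y+2\mu f(Y)\|\le2$ for small $\mu$. Both truncations are therefore inactive, and
$$\dot X=Y-X+2\mu f(Y)+O(\mu^2),\qquad\dot Y=X-Y+O(\mu^2).$$

Lemma 2 now gives $\|X-Y\|=O(\mu)$. Hence $\xi=\Pi W:=(X+Y)/2$ satisfies $\dot\xi=\mu(f(\xi)+O(\mu))$. One more application gives $\|\xi\|\le1$, and $\|\xi\|\le r_0$ for solutions bounded on $\mathbb R$.

Set $\nu=\lambda\mu$, with $\mu$ so small that the error $O(\mu)$ is at most $\eta/2$. This proves (a). On $\Gamma$ we have shown $\|\Pi W\|\le r_0$ and $\|\Pi F(W)/\nu+f(\Pi W)\|\le\eta/2$. Since $W_t$ approaches $\Gamma$, (b) follows by continuity and Lemma 1. ∎

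### D. Complexity of Finding an Equilibrium

An instance of Pure-Circuit [7] consists of $k$ nodes, each the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to two rules.

* A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
* A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [7].

**Theorem 3 (PPAD-completeness).** Fix $K\ge3$ and a rational $C\in(0,\sqrt2)$. Given a rational dataset and rationals $\lambda,\eta>0$, finding $W\in\mathcal W$ with $\|F(W)\|\le\eta$ is PPAD-complete. It remains hard when $1/\lambda$ and $1/\eta$ are polynomially bounded in the input size.

*Proof.* For membership, extend $F$ to $\mathbb R^{K\times d}$ by the same formula. The map $W\mapsto W-F(W)/\lambda$ sends the cube $[-C/\lambda,C/\lambda]^{K\times d}$ into itself. It is $1/\lambda$-Lipschitz and can be evaluated to any precision in polynomial time. Finding an approximate fixed point of such a map is in PPAD [17]. Centering the result does not increase $\|F\|$.

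For hardness, take a Pure-Circuit instance and assign an affine form $A_j(Y)$ to each node $j$. The output of a NOR gate with inputs $i,i'$ gets $2-3Y_i-3Y_{i'}$. The two outputs of a PURIFY gate with input $i$ get $5Y_i-1$ and $5Y_i-3$. Write $[t]=\min\{1,\max\{0,t\}\}$.

Use neurons $(X,Y)$ as in Theorem 2. Up to error $0.01$, let the input to $Y_j$ be $\chi(X_j)$ on $\mathbb R$, and let the input to $X_j$ be $[A_j(Y)]$ on $[-5,5]^k$. This needs only four fixed $g$-sums, each in at most two variables, so $B=O(k)$. Choose an integer $1/\varepsilon\ge100P(B)$ that is polynomial in $k$, and set $\eta=\lambda$. The dataset is rational and can be written down in polynomial time, and $1/\lambda$ is polynomial in $k$.

If $\|F(W)\|\le\lambda$, the constant curve $W$ is admissible, so $\|V-N(V)\|\le0.01$. This gives, in turn,
$$|Y_j|\le5,\qquad|X_j-[A_j(Y)]|\le0.02,\qquad|Y_j-[A_j(Y)]|\le0.04 .$$
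Assign node $j$ the value 0 if $Y_j\le0.1$, the value 1 if $Y_j\ge0.9$, and $\bot$ otherwise.

At a NOR gate, two inputs equal to 0 give $A_j\ge1.4$, while an input equal to 1 gives $A_j\le2-3(0.86)<0$. At a PURIFY gate, the first output is 0 when $Y_i\le0.2$ and is 1 when $Y_i\ge0.4$. The second is 0 when $Y_i\le0.6$ and is 1 when $Y_i\ge0.8$. All gate rules therefore hold. ∎

Without clipping, or with $K=2$, gradient descent solves the same problem in time polynomial in the input size and $1/\lambda$.

## V. Last-Iterate Non-Convergence Analysis

An equilibrium always exists by Brouwer's theorem, and Theorem 2 does not prevent the iterates from finding one. To exclude this, we simulate a ring with negative feedback, a classical source of oscillation [15]. An indefinite quadratic energy shows that each run either oscillates or remains in a small region. Lemma 3 then rules out the second case.

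**Theorem 4 (Almost sure non-convergence).** For every $K\ge3$ and $0<C<\sqrt2$, there are a dataset in $\mathbb R^6$ and $\lambda>0$ with the following property. For every $\sigma>0$, every initialization, and all minibatches and steps satisfying Assumptions 1 and 2, almost surely
$$\liminf_{t\to\infty}\|F(W_t)\|>0,$$
and the label predicted at the input $\delta_1$ changes infinitely often.

*Proof.* Let $\varphi_0\in C_c^\infty(\mathbb R)$ be odd, with $|\varphi_0|\le1$ and $\varphi_0(t)=\tanh2t$ on $[-2,2]$. Take $\varphi$ from Lemma 4(b) with $\eta=0.01$. Replacing it by its odd part, which is again a $g$-sum, preserves both error bounds. Use four neurons of types $1,2,1,2$, with
$$N(V)=\big(-\varphi(V_4),\varphi(V_1),\varphi(V_2),\varphi(V_3)\big).$$
The network is now fixed. We take the dataset of Proposition 3 with $\varepsilon$ small, and $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. Dots denote derivatives along $\dot W=-F(W)/\lambda$.

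*Step 1: an indefinite energy.* Put
$$Q(V)=V_1V_2+V_2V_3+V_3V_4-V_4V_1 .$$
Since $\|\nabla Q(V)\|^2=2\|V\|^2$, we have $2|Q|\le\sqrt2\|V\|^2$.

On $\Gamma$, Proposition 3 and Lemma 2 give $|V_i|\le1.02$. Hence $\varphi(V_i)=k_iV_i$ with $k_i\in[0.9,2.1]$, and with $k_i\in[1.9,2.1]$ if $\|V\|\le0.1$. Direct computation gives
$$\dot Q=-2Q+\sum_ik_iV_i^2+(k_1-k_3)V_1V_3+(k_2-k_4)V_2V_4+O(\varepsilon).\tag{10}$$
The right side is at least $-2Q+0.3\|V\|^2-O(\varepsilon)$. If $\|V\|\le0.1$, it is also at least $(1.8-\sqrt2)\|V\|^2-O(\varepsilon)$. Combining the two cases, there is a constant $c_2$ such that on $\Gamma$,
$$Q\le10^{-3}\quad\Longrightarrow\quad\dot Q\ge0.1\|V\|^2-c_2\varepsilon .\tag{11}$$

*Step 2: low energy confines the run.* Suppose that $Q\le10^{-3}$ on all of $\Gamma$. Every solution in $\Gamma$ then satisfies $\dot Q\ge0.1|Q|-c_2\varepsilon$ at all times. A value above $10c_2\varepsilon$ would make $Q$ unbounded forward in time. A value below $-10c_2\varepsilon$ would make it unbounded backward in time. So $|Q|\le10c_2\varepsilon$.

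Integrating (11) gives $\int_t^{t+1}\|V\|^2=O(\varepsilon)$. Since $\dot V=O(1)$, it follows that $\|V\|=O(\varepsilon^{1/3})$. By Proposition 3, $\Gamma$ lies in the bounded, open, convex set
$$\Omega=\{\|V\|<\varepsilon^{1/4},\ \|u\|<\varepsilon^{1/4},\ \|r\|<\varepsilon^{-1/4}\}.$$
Thus $W_t\in\Omega$ for all large $t$.

*Step 3: confinement has probability zero.* We verify (3) on $\Omega$. For $\Delta\in\mathcal W$, let $(\hat V,\hat u,\hat r/\varepsilon)$ be the corresponding increments of $(V,u,r)$. Put
$$|\Delta|_*^2=\|\hat V\|^2+\|\hat u\|^2+\|\hat r\|^2,$$
so that $\|\Delta\|=O(|\Delta|_*/\varepsilon)$. All estimates in this step are uniform on $\overline\Omega$.

For an active example, (8) gives $s=\tau\beta+o(1)$. The derivative of $s$ in direction $\Delta$ is
$$\hat s=\operatorname{sgn}(c)\hat u_i+\tau\langle\omega,\hat V\rangle+O(\|\hat r\|+\varepsilon\|\hat u\|).$$
Classes $\bar y$ and $3$ still lead by $1/(2\varepsilon^2)$. So the softmax and its Jacobian $\operatorname{diag}(p)-pp^\top$ differ from their two-class limits by $O(e^{-1/(2\varepsilon^2)})$. Because $\beta$ is regular, clipping is smooth in both arguments near the limiting threshold and residual. The derivative of $R$ in direction $\Delta$ is therefore
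$$\big(-g'(\tau\beta)a_y+h'(\tau\beta)b_y\big)\hat s+o(|\Delta|_*).$$

Sum over the examples as in (9), using that $g'$ is odd and $h'$ is even. The examples of other neurons contribute $O(\varepsilon|\Delta|_*)$. The linearized flow $\dot\Delta=-DF(W)\Delta/\lambda$ then satisfies
$$\begin{aligned}
\dot{\hat V}&=-\hat V+DN(0)\hat V+O(\|\hat r\|)+o(|\Delta|_*),\\
\varepsilon\dot{\hat u}_i&=-\Big(2\rho^2\sum_{(c,\omega,\beta)}|c|h'(\beta)\Big)\hat u_i+O(\|\hat r\|)+o(|\Delta|_*),\\
\langle\hat r,\dot{\hat r}\rangle&\le-\|\hat r\|^2+o(|\Delta|_*^2).
\end{aligned}$$
The last line also uses that the anchor gradients in (7) have a positive semidefinite Jacobian. The bracket in the second line is at least $c_3:=4\rho^2h'(0)>0$.

Define
$$\mathcal Q(\Delta)=Q(\hat V)-\varepsilon\|\hat u\|^2-A\|\hat r\|^2 .$$
The computation in (10), with every $k_i$ equal to $\varphi'(0)\ge1.99$, gives
$$\dot{\mathcal Q}\ge\tfrac12\|\hat V\|^2+2c_3\|\hat u\|^2+2A\|\hat r\|^2-O\big(\|\hat r\|(\|\hat V\|+\|\hat u\|)\big)-(1+A)\,o(|\Delta|_*^2).$$
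First fix $A$ large enough to absorb the cross term by Young's inequality, and then take $\varepsilon$ small. The right side is then at least a positive constant times $|\Delta|_*^2$. Integrating along segments in $\Omega$ proves (3).

The form $\mathcal Q$ is positive at $\hat V=(1,1,0,0)$, $\hat u=0$, $\hat r=0$. By Lemma 3, the case in Step 2 has probability zero. Thus almost surely $Q(V(W_t))>10^{-3}$ infinitely often.

*Step 4: the energy stays positive.* By (11), $\dot Q>0$ on the part of $\Gamma$ where $5\cdot10^{-4}\le Q\le10^{-3}$. By compactness, the drift of $Q(V(W_t))$ is nonnegative at all sufficiently late visits to this band. The increments tend to zero, and the series (2) converges for $\Phi=Q\circ V$. Hence the band is crossed downward only finitely often. Together with Step 3, this gives $Q\ge5\cdot10^{-4}$ on $\Gamma$ almost surely.

*Step 5: positive energy forces oscillation.* Let $b=10^{-5}$, and suppose that a solution in $\Gamma$ has $V_1\le b$ at all times. Apply Lemma 2 in turn to
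$$V_2,\ V_3,\ V_4,\ -V_1,\ -V_2,\ -V_3,\ -V_4 .$$
Each upper bound is at most $2.1$ times the preceding one, plus $O(\varepsilon)$. So $\|V\|_\infty\le2.1^7b+O(\varepsilon)<0.002$, which contradicts Step 4. By symmetry, $V_1\ge-b$ cannot hold at all times either.

Every solution in $\Gamma$ therefore visits both $\{V_1>b\}$ and $\{V_1<-b\}$. In particular, the compact set $\Gamma$ contains no equilibrium, which proves the first claim.

On $\Gamma$, the logits of the input $\delta_1$ are $w_1=(\rho V_1/\varepsilon)a_1+O(1)$. Class 1 is the unique maximizer when $V_1>b$, and it is strictly below class 2 when $V_1<-b$. Both kinds of point are limit points of the iterates, which proves the second claim. ∎

Theorems 1 and 4 give an exact criterion.

**Corollary 1.** Let $K\ge2$ and $C,\sigma>0$. DP-SGD converges almost surely for every dataset and every $\lambda>0$ if and only if $K=2$ or $C\ge\sqrt2$. In the latter case no gradient is ever clipped.

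**Remark 3 (No hidden objective).** For the dataset of Theorem 4, no continuous function decreases strictly along all nonconstant solutions of $\dot W=-F(W)$. Such a function would attain its minimum over $\Gamma$ at an equilibrium, and $\Gamma$ contains none.

**Remark 4 (Robustness, and zero weight decay).** The proof of Theorem 4 uses three facts: Lemma 1, admissibility of the solutions in $\Gamma$, and a strict inequality for the Jacobian on $\overline\Omega$. All three survive small perturbations of the features, because admissibility allows an error and no example is at its clipping boundary on $\overline\Omega$. The theorem therefore holds on an open set of datasets.

It also holds with $\lambda=0$ on an enlarged dataset. For each $j\le d$ and each label, add the feature $\mu\delta_j$ with weight $\varepsilon/\mu^2$, where $1/\mu$ is a large multiple of $1/\varepsilon$. These examples are never clipped, and they replace the term $\varepsilon w_j$ by $(\varepsilon/\mu)(Kp(\mu w_j)-\mathbf 1)$. This tends to $\varepsilon w_j$ in $C^1$ on bounded sets as $\mu\to0$.

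The new term is the gradient of a convex function, so its radial component is nondecreasing along rays. For small $\mu$ and $\|W\|\ge R_0:=4SC/\varepsilon$, that component is at least $2SC$, while the original examples contribute at most $SC$ in norm. Thus Lemma 1 applies, and $\Gamma$ lies in the ball of radius $R_0$. After a change of time, the other two facts follow from the $C^1$ convergence.

## VI. Conclusion

Per-example clipping preserves the convex structure of binary logistic regression, but a third class is enough to destroy it. At every threshold that can be active, clipped softmax regression has universal dynamics and PPAD-complete equilibria, and DP-SGD can oscillate forever with probability one. Convexity still yields a $\sqrt{2-2/K}$ approximation for the averaged iterate, and the rule in Remark 2 restores convergence with the same privacy analysis.

The negative results are worst-case statements. Our datasets are large, contain features of very different scales, and use weak or no regularization. An infinite run at fixed $\sigma$ also has no finite privacy budget under composition, so Theorems 2 and 4 describe the dynamics of the update, while Theorem 3 is the obstruction in finite time. We do not know whether oscillation can occur with unit-norm features or well-specified labels, or whether the factor in Theorem 1 is optimal.
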